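# How Many Neurons Does a Hierarchically-Structured Concept Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch and Mallmann-Trenn recognize a tree-structured concept with a network that has one neuron for every sub-concept. We ask how many neurons are needed when only the top concept has to be recognized. Suppose that the concept has level $\ell$, that each non-primitive concept has $k$ children, and that the recognition thresholds are $0<r_1\le r_2<1$. Put
$$K=k-\lceil r_2k\rceil+\lceil r_1k\rceil,\qquad L=\max\{j: r_2^{\,j}+(1-r_1)^j\ge 1\}.$$
For fixed thresholds, large $k$ and $L<\ell\le k^{O(1)}$, the answer is $\Theta(K^{\ell-L})$. For fixed $k$ and nondegenerate thresholds, it is $K^\ell$ up to a factor polynomial in $\ell$. The upper bound uses a layered excitatory network. The lower bound allows any depth, arbitrary real weights, and ReLU units.

Stochastic firing saves at most a logarithmic factor over our lower bound, and a similar bound holds for the number of spikes. Feedback, in contrast, reduces the number of neurons to roughly its square root, and no further. The lower bounds use an argument with many players. Two players cannot suffice: when $r_2-r_1\ge 1/2$, one of them knows the answer however the inputs are divided.

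**Keywords:** Hierarchical Concepts, Robust Recognition, Spiking Neural Networks, Threshold Circuits, Linear Decision Trees

## 1 Introduction

We study *what the internal structure of a concept costs a network that has to recognize it*. Networks trained to recognize whole scenes develop units for objects and their parts [18]. Lynch and Mallmann-Trenn [10] proposed a model of this phenomenon in which a concept is a $k$-ary tree of sub-concepts. A concept must be recognized when an $r_2$-fraction of its children are present, recursively, and must not be recognized when the corresponding condition fails for $r_1$. Their network is a copy of the tree.

In that work each sub-concept has a neuron because the problem statement demands one. Suppose we demand only a neuron for the top concept. Can a much smaller network then do the job, perhaps by using inhibition, great depth, or finely tuned weights?

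Two savings are easy to find. First, the gap between $r_1$ and $r_2$ lets the network ignore all but $K$ children of each concept. Second, the lowest $L$ levels can be handled by counting leaves. What remains of the tree has
$$G=K^{\ell-L}$$
nodes on its bottom level. Our main result is that *there is essentially no third saving*.

The table summarizes our bounds for fixed $r_1,r_2$, large $k$, and $L<\ell\le k^{O(1)}$. Here $N=k^\ell$ is the number of inputs.

| Resource | Lower bound | Upper bound |
|---|---|---|
| Neurons, no feedback | $\Omega(G)$ | $2G$ |
| Neurons, no feedback, stochastic firing | $\Omega(G/\log N)$ | $2G$ |
| Spikes, with size and time polynomial in $N$ | $\Omega(G/\log N)$ | $2G$ |
| Neurons, with feedback | $\Omega(\sqrt G)$ | $O(\sqrt{G\log k})$ |

For example, $(r_1,r_2)=(1/3,2/3)$ gives $K\approx 2k/3$ and $L=1$, while $(0.1,0.9)$ gives $K\approx k/5$ and $L=6$. For deeper hierarchies our lower bounds lose a factor polynomial in $\ell$, but still give the exact exponential growth rate. Thus the example $k=10$, $r_1=0.51$, $r_2=0.8$ from [10] takes between $8^\ell/\ell^{O(1)}$ and $8^\ell$ neurons.

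**In more detail:** Sections 2–4 contain the data model, the network models, and the problem. Section 5 gives the two constructions. Section 6 states the main lower bound and explains its proof. Section 7 derives the bounds for stochastic firing, spikes, and feedback. The analysis behind the main lower bound is in Appendices A and B.

**Related work:** The closest result is the lower bound in Section 7 of [10]. It says that one layer cannot recognize a level 2 concept, under a hypothesis that amounts, up to rounding, to $L=1$. As a bound on size, it says that two neurons are needed. We show that the right number is $\Theta(k)$, and we treat every level and every $L$. An earlier version of [10] bounds the number of layers under an additional disjointness assumption. Later papers study overlap and feedback [11] and multi-neuron representations [9]. We know of no earlier work on the size needed for the top concept alone.

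Lower bounds on the number of threshold gates at unrestricted depth usually divide the input between two players. They then use either large rectangles, following Gröger and Turán [7], or randomized communication, following Nisan [14]. Proposition 6.3 shows that no such division can work for our problem when the gap is wide.

Our proof adapts the simulation method of Raz and McKenzie [15], as developed by Göös, Pitassi and Watson [6] and by Chattopadhyay, Koucký, Loff and Mukhopadhyay [2]. From [2] we take the idea of random monochromatic rectangles that hit every large set, and the use of Hamming balls to build them. De Rezende, Nordström and Vinyals [5] extended the method to real communication, which can simulate threshold tests. Beame and Whitmeyer [1] used many players to obtain lower bounds for reasoning with linear inequalities. Our Lemma A.4 is a many-player form of an argument in [16, 3].

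We add two ingredients. The first is that a sub-concept just above level $L$ already hides its value from each of $k^L$ suitably chosen players, however wide the gap. The second is that the players in the simulation can give up a sub-concept one at a time. This avoids losing a factor equal to the number of players, and makes the bound tight.

## 2 Data Model

### 2.1 Preliminaries

Fix integers $k\ge2$ and $\ell\ge1$ and reals $0<r_1\le r_2<1$. We consider one concept $c$ of level $\ell$ and its descendants. These form a complete $k$-ary tree whose $N=k^\ell$ leaves have level 0. An *input* $x\in\{0,1\}^N$ says which leaves are presented. Put
$$k_1=\lceil r_2k\rceil,\qquad k_0=k-\lceil r_1k\rceil+1,\qquad K=(k-k_0)+(k-k_1)+1 .$$
This is the same $K$ as in the abstract.

Let $L$ be the largest integer $j$ with $r_2^j+(1-r_1)^j\ge1$. Then $1\le L<\infty$. For $\ell\ge L$, put $G=K^{\ell-L}$.

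An *$m$-ary subtree* is obtained by selecting $m$ children of the root, then $m$ children of each selected concept, and so on.

### 2.2 Support

We restate the notion of support from [10] symmetrically.

**Definition 2.1 (Value).** On input $x$, the value of a leaf is its bit in $x$. For $b\in\{0,1\}$, any other concept *has value $b$* if at least $k_b$ of its children have value $b$.

Since $k_0+k_1>k$, no concept has both values, but a concept may have neither. In the terminology of [10], value 1 means $r_2$-supported, and value 0 means not $r_1$-supported.

## 3 Network Model

### 3.1 Networks

There is one input neuron for each leaf. The *potential* of any other neuron is a weighted sum of the outputs of its in-neighbors. A *threshold neuron* outputs 1, or *fires*, if its potential is at least its threshold, and outputs 0 otherwise. The *size* of a network is its number of non-input neurons. One threshold neuron is designated as the output. We consider three kinds of network.

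- A *layered network* is as in [10], except that layers may have different sizes. Edges join consecutive layers, weights lie in $[0,1]$, and all neurons have the same threshold.
- An *acyclic network* has any acyclic graph and arbitrary real weights and thresholds. Its non-output neurons may also be ReLU units, which output $\max(0,\text{potential}-\text{threshold})$.
- A *network with feedback* consists of threshold neurons on any directed graph, with arbitrary real weights and thresholds. It starts in a fixed state and updates all neurons synchronously. Its output is read at a fixed time $T$. The input is presented at time 0 and is then either withdrawn or held. Our lower bounds cover both conventions.

### 3.2 Test trees

All our lower bounds go through one model. A *linear test* is a condition $w\cdot x\ge\theta$ with real coefficients.

**Definition 3.1 ($(R,M)$-tree).** For $M\ge1$, an $(R,M)$-tree is a decision tree of depth at most $R$ whose terminal nodes are labeled 0 or 1. Each other node holds a list of at most $M$ linear tests. It branches according to which test in the list is the first to succeed, with one more branch for the case that all fail.

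An $(R,1)$-tree is an ordinary linear decision tree.

**Lemma 3.2.** *The output of an acyclic network of size $S$ is computed by an $(S,1)$-tree.*

*Proof.* Visit the neurons in topological order, testing whether each potential reaches its threshold. Given the earlier answers, the outputs of the earlier neurons are affine functions of $x$. Hence each test is linear. ∎

## 4 Problem Statement

**Definition 4.1 (Recognition).** A network or tree *recognizes* $c$ if, for each $b\in\{0,1\}$, it outputs $b$ on every input on which $c$ has value $b$.

This is $(r_1,r_2)$-recognition from [10], for the single concept $c$. Nothing is required for the sub-concepts. Our problem is to find the least size of a network that recognizes $c$.

## 5 Algorithms for Recognition

### 5.1 Layered networks

**Lemma 5.1.**
1. *A level $L$ concept with value 1 has at least $k_1^L$ leaves presented. One with value 0 has fewer.*
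2. *Select any $K$ children of a concept, and give each a bit that equals its value if it has one. If the concept has value 1, then at least $\lceil r_1k\rceil$ of these bits are 1. If it has value 0, then fewer are.*

*Proof.* For Part 1, value $b$ implies that at least $k_b^L$ leaves equal $b$. Since $k_1\ge r_2k$ and $k_0>(1-r_1)k$, the definition of $L$ gives $k^L-k_0^L<k_1^L$.

For Part 2, value 1 implies that at least $k_1-(k-K)=\lceil r_1k\rceil$ selected children have value 1. Value 0 implies that at most $k-k_0=\lceil r_1k\rceil-1$ children fail to have value 0. ∎

**Theorem 5.2.** *For $\ell\ge L$, a layered network of size $1+K+\dots+K^{\ell-L}$ recognizes $c$. This size is less than $2G$ if $K\ge2$.*

*Proof.* Take a $K$-ary subtree from $c$ down to level $L$, and give each of its concepts a neuron with threshold 1. A level $L$ neuron gets weight $k_1^{-L}$ from each of its $k^L$ leaves. A higher neuron gets weight $1/\lceil r_1k\rceil$ from each selected child. All other weights are 0. Correctness follows from Lemma 5.1 by induction on the level. ∎

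### 5.2 Networks with feedback

With feedback, one neuron can read many sub-concepts at once, and the network can decode them over time.

**Theorem 5.3.** *For $\ell\ge L$, if the input is held, a network with feedback of size $O(\sqrt{GL\log k}+\ell\log k)$ recognizes $c$.*

*Proof.* The network of Theorem 5.2 uses $G$ leaf counts, each having $\beta=\lceil\log_2(k^L+1)\rceil$ bits. Split them, from left to right, into $\lceil G/g\rceil$ groups of at most $g$. Let $V_i(x)$ be the integer whose base $2^\beta$ digits are the counts in group $i$. This is a linear function of $x$. One *comparator* neuron per group can therefore test whether $V_i(x)$ is at least the number stored in a shared $g\beta$-bit register.

A controller handles the groups in turn. It loads $V_i(x)$ into the cleared register from the most significant bit down, setting each bit and keeping it if comparator $i$ fires. It then shifts out the digits and compares each with $k_1^L$. This produces the outputs of the level $L$ neurons of Theorem 5.2 in order. The higher neurons are evaluated from this stream using two counters per level, one for the children seen and one for those that fired. The controller halts with the answer in a memory bit.

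With unary pointers to the current group and bit position, this is a clocked circuit with $Z=O(G/g+g\beta+\ell\log k)$ comparators, Boolean gates, and memory bits. We implement it with $O(Z)$ neurons. Each gate is one neuron, and the gates settle within $Z$ rounds while the memory is unchanged. One spike circulating on a ring of $Z+3$ neurons provides the clock. A memory bit $y$ is a neuron that fires if $y+y^+-y^-\ge1$, where $y^+$ (respectively $y^-$) fires just after a clock tick if the bit's next value is 1 (respectively 0). Finally, take $g=\lceil\sqrt{G/\beta}\rceil$. ∎

## 6 Lower Bounds

### 6.1 The main theorems

**Theorem 6.1 (Test Tree Theorem).** *Fix $d\ge1$. In each of the following settings there are constants $c_1,c_2>0$, depending only on the fixed quantities, such that every $(R,M)$-tree with $M\le N^d$ that recognizes $c$ satisfies*
$$R\log_2(M+1)\ge\Lambda .$$

1. *The thresholds $r_1,r_2$ are fixed, $k$ is sufficiently large in terms of $r_1,r_2,d$, the level $\ell>L$ is arbitrary, and*
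$$\Lambda=c_1\,\ell^{-c_2/\ln k}\,K^{\ell-L}.$$
2. *The numbers $k,r_1,r_2$ are fixed with $r_1k>1$ and $r_2k\le k-1$, the level $\ell$ is arbitrary, and*
$$\Lambda=c_1\,\ell^{-c_2}K^{\ell}.$$

The restriction in Setting 2 is necessary. If $r_1k\le1$, then the OR of the leaves recognizes $c$. If $r_2k>k-1$, then their AND does.

**Theorem 6.2 (Network Size Theorem).** *In either setting, every acyclic network that recognizes $c$ has size at least $\Lambda$. In particular, in Setting 1 with $\ell\le k^{O(1)}$, the least size is $\Theta(K^{\ell-L})$, both for layered networks and for acyclic networks.*

*Proof.* Combine Lemma 3.2, Theorem 6.1 with $M=1$, and Theorem 5.2. If $\ell\le k^a$, then $\ell^{-c_2/\ln k}\ge e^{-ac_2}$. ∎

### 6.2 Proof idea

We first show why two players are not enough.

**Proposition 6.3.** *Suppose that $r_2-r_1\ge1/2$. However the leaves are divided between two players, one of the players can recognize $c$ alone.*

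*Proof.* Here $K<k/2+1$, so $K\le\lceil k/2\rceil$. Working upward, assign each concept to a player who owns at least $K$ of its children. The owner of $c$ holds all the leaves of a $K$-ary subtree, and can apply Lemma 5.1(2) at every level. ∎

We use $k^L$ players instead. Player $j$ holds the $j$th leaf of every level $L$ concept.

Consider a sub-concept above level $L$, which we call a *block*. We can give it value 1 by presenting a random subtree that contains about an $r_2^{L+1}$ fraction of its leaves. We can give it value 0 by withholding a random subtree that contains about a $(1-r_1)^{L+1}$ fraction. These fractions sum to less than 1, so the two kinds of input can be given the same density. Each player then sees independent bits with the same bias in both cases. By concentration of measure, players who each retain a large set of possible views can still jointly give the block either value.

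A linear test costs each player at most half of its possible views, regardless of the number of players. An adversary follows the tests, and fixes the value of a block only when many players have lost much of their freedom there. It must fix $K^H$ blocks before the value of $c$ is settled, where $H$ is the number of levels above the blocks. Appendices A and B give the proof.

## 7 Extensions

Throughout this section, we assume one of the settings of Theorem 6.1.

### 7.1 Stochastic firing

A *stochastic network* is an acyclic network of threshold neurons whose thresholds are random, with any joint distribution that does not depend on the input. This includes neurons that fire with a probability given by a sigmoid of the potential.

**Theorem 7.1.** *Suppose that a stochastic network of size $S$ is correct with probability at least $2/3$ on every input on which $c$ has a value. Then $S\lceil\log_2(18N+2)\rceil\ge\Lambda$.*

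*Proof.* We use the sampling argument of Newman [13]. Draw $18N+1$ independent vectors of thresholds. For each input on which $c$ has a value, the majority of the resulting networks errs with probability at most $e^{-N}$, by Theorem C.1. So some fixed choice of the vectors works for all these inputs.

Simulate all the resulting networks together, in topological order. Given the earlier outputs, each copy of neuron $u$ compares the same linear form $w_u\cdot x$ with a known number. Binary search resolves all these comparisons with $\lceil\log_2(18N+2)\rceil$ tests. Now apply Theorem 6.1. ∎

### 7.2 Feedback and spikes

**Theorem 7.2.** *Suppose that a network with feedback, of size $S$, recognizes $c$ at time $T$. Then:*
1. *$ST\ge\Lambda$.*
2. *$S(S+1)\ge\Lambda$, however large $T$ is.*
3. *If $ST\le N^d$, and the non-input neurons fire at most $E$ times in total on each input on which $c$ has a value, then $(E+1)\log_2(ST+1)\ge\Lambda$.*

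*Proof.* For Part 1, unroll the network in time and use Theorem 6.2.

For Part 2, note that the network has at most $2^S$ states. In each state, neuron $u$ compares its fixed linear form $w_u\cdot x$ with a number determined by the state. Binary search resolves all these comparisons with $S+1$ tests. Doing this for every neuron determines the whole execution, so we obtain an $(S(S+1),1)$-tree.

For Part 3, we use the connection between spikes and decision trees from [17]. List the $ST$ pairs (time, neuron) in order of time. Given all earlier spikes, whether a pair spikes is a linear test. A node of our tree lists the pairs after the most recent spike, each with the test that applies if no further spike intervenes. The first successful test identifies the next spike. If all fail, the execution is known. Cutting this tree at depth $E+1$ gives an $(E+1,ST)$-tree that recognizes $c$. ∎

## 8 Conclusions and Future Work

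Once the tree is pruned to degree $K$ and its lowest $L$ levels are merged, a copy of the hierarchy is essentially the smallest acyclic network that recognizes its top concept. This is a statement about size. It does not say that the individual neurons of a small network must represent sub-concepts.

**Remaining gaps:** When $\ell$ is superpolynomial in $k$, our bounds on size differ by a factor that is at most polynomial in $\ell$. We do not know whether $\Omega(K^\ell)$ neurons are needed for fixed $k$. The logarithmic gaps in the table also remain open.

**Variations in the models:** Theorem 5.3 uses exponentially large weights. How much does feedback save with weights of limited precision? It would also be interesting to find the analogues of $K$ and $L$ for the overlapping hierarchies of [11].

## References

[1] P. Beame and M. Whitmeyer. Multiparty communication complexity of collision-finding and cutting planes proofs of concise pigeonhole principles. ICALP, 2025.

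[2] A. Chattopadhyay, M. Koucký, B. Loff, and S. Mukhopadhyay. Simulation theorems via pseudo-random properties. arXiv:1704.06807.

[3] A. Chattopadhyay, M. Mahajan, N. Mande, and N. Saurabh. Lower bounds for linear decision lists. arXiv:1901.05911.

[4] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.

[5] S. de Rezende, J. Nordström, and M. Vinyals. How limited interaction hinders real communication (and what it means for proof and circuit complexity). FOCS, 2016.

[6] M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. FOCS, 2015.

[7] H. D. Gröger and G. Turán. On linear decision trees computing Boolean functions. ICALP, 1991.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[9] N. Lynch. Multi-neuron representations of hierarchical concepts in spiking neural networks. arXiv:2401.04628.

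[10] N. Lynch and F. Mallmann-Trenn. Learning hierarchically-structured concepts. arXiv:1909.04559.

[11] N. Lynch and F. Mallmann-Trenn. Learning hierarchically-structured concepts II: Overlapping concepts, and networks with feedback. arXiv:2304.09540.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[13] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39, 1991.

[14] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[15] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

[16] G. Turán and F. Vatan. Linear decision lists and partitioning algorithms for the construction of neural networks. In *Foundations of Computational Mathematics*, 1997.

[17] K. Uchizawa, R. Douglas, and W. Maass. On the computational power of threshold circuits with sparse activity. *Neural Computation* 18, 2006.

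[18] B. Zhou, D. Bau, A. Oliva, and A. Torralba. Interpreting deep visual representations via network dissection. *IEEE TPAMI* 41, 2019.

## A Analysis of Test Trees

This appendix reduces Theorem 6.1 to a property of a single sub-concept. Appendix B establishes that property.

Divide the leaves of a level $h$ concept into $t$ *parts* of $B$ leaves each. An input to the concept is then a tuple $(x_1,\dots,x_t)$ with entries in $\Omega=\{0,1\}^B$. Let $\mu$ be the distribution on $\Omega$ whose bits are independent and equal to 1 with some probability $\pi\in(0,1)$. We also write $\mu$ for its products and marginals.

**Definition A.1 (Disguise).** Let $0\le s<t$ be an integer and let $D>0$. Level $h$ has a *$(t,s,D)$-disguise* if the parts and $\pi$ can be chosen so that, for each $b\in\{0,1\}$, there is a random tuple $(U_1,\dots,U_t)$ of subsets of $\Omega$ with the following properties.

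1. For every outcome, if $x_j\in U_j$ for all but at most $s$ indices $j$, then the concept has value $b$.
2. For every $j$ and every $A\subseteq\Omega$ with $\mu(A)\ge e^{-D}$, we have $\Pr[A\cap U_j=\emptyset]\le 1/(2t)$.

**Lemma A.2 (Simulation).** *Suppose that level $h\le\ell$ has a $(t,s,D)$-disguise, and that $D\ge2\ln(4N(M+1))$. Then every $(R,M)$-tree that recognizes $c$ satisfies*
$$R\ln(2M+2)\ \ge\ \frac{(s+1)D}{2t}\,K^{\ell-h}.$$

For the rest of this appendix, put $H=\ell-h$, $n=k^H$, and $\alpha=e^{-D}$. The *blocks* are the $n$ concepts of level $h$. Player $j$ holds part $j$ of every block, so its share of the input lies in $\Omega^n$.

### A.1 Three basic lemmas

The first lemma concerns the levels above the blocks.

**Lemma A.3.** *The leaves of a level $H$ concept are queried one at a time, without repetition. The first $K^H-1$ queries can be answered so that, at all times, the answers extend both to an input with value 0 and to an input with value 1.*

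*Proof.* We use induction on $H$. For $H=0$ there are no queries. For $H\ge1$, answer the first $K^{H-1}-1$ queries within each child using the inductive strategy. When a child receives its next query, *commit* it to a value: choose an extension of its answers with that value, and answer according to this extension from then on.

At most $K-1=(k-k_1)+(k-k_0)$ children are ever committed. Commit the first $k-k_1$ of them to 0 and the rest to 1. For each $b$, at least $k_b$ children are then either uncommitted or committed to $b$, and all of these can be given value $b$. ∎

The second lemma handles one node of a test tree.

**Lemma A.4.** *Let $A_1,\dots,A_t$ be finite probability spaces. Consider a list of at most $M$ tests, each of the form $\sum_j f_j(a_j)\ge\theta$ for some real functions $f_j$. There are subsets $A_j'\subseteq A_j$, each of mass at least $1/(M+1)$, such that the list has the same outcome throughout $A_1'\times\dots\times A_t'$.*

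*Proof.* Process the tests in order. We maintain that, after $m$ tests, each current set has mass at least $1-m/(M+1)$, and these $m$ tests fail throughout the product.

For the next test, let $\theta_j$ be the largest number such that the current points with $f_j\ge\theta_j$ have mass at least $1/(M+1)$. If $\sum_j\theta_j\ge\theta$, keep only those points and stop, since the test succeeds on their product. Otherwise delete the points with $f_j>\theta_j$. Each set loses mass less than $1/(M+1)$, and the test fails on what remains. If we never stop, the final sets have mass at least $1/(M+1)$. ∎

The third lemma collects standard facts about thickness [15, 6, 2]. Let $I\subseteq[n]$, $A\subseteq\Omega^I$, and $i\in I$. Write $A^{-i}$ for the projection of $A$ that deletes coordinate $i$. The *fiber* over $a\in A^{-i}$ is the set of $\omega\in\Omega$ that extend $a$ to a point of $A$. For $U\subseteq\Omega$, let $A[i,U]$ be the set of $a\in A^{-i}$ whose fiber meets $U$.

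We call $A$ *thick* if it is nonempty and all its fibers, for all $i\in I$, have measure at least $\alpha$. The space $\Omega^\emptyset$ is a single point of measure 1.

**Lemma A.5.**
1. *If $A$ is thick, then $A[i,U]$ is thick or empty. In particular, $A^{-i}$ is thick.*
2. *If $A\ne\emptyset$ and $\mu(A)\ge2n\alpha\,\mu(A^{-i})$ for every $i\in I$, then $A$ has a thick subset of measure at least $\mu(A)/2$.*

*Proof.* For Part 1, each point of $A[i,U]$ comes from some $a\in A$ with $a_i\in U$. For $i'\ne i$, all points of $A$ that differ from $a$ only in coordinate $i'$ also project into $A[i,U]$. So every fiber of $A[i,U]$ contains a fiber of $A$.

For Part 2, repeatedly delete the points of any fiber whose current measure is less than $\alpha$. Each pair $(i,a)$ with $a\in A^{-i}$ is used at most once, and costs less than $\alpha\mu(a)$. The total loss is at most $\alpha\sum_i\mu(A^{-i})\le\mu(A)/2$. ∎

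### A.2 Main invariant

Fix an $(R,M)$-tree. A *state* of the adversary consists of:

- a node $v$ of the tree;
- a set $Q\subseteq[n]$ of *decided* blocks, with a bit $z_i$ for each $i\in Q$;
- for each player $j$, a set $I_j\subseteq[n]$, a set $A_j\subseteq\Omega^{I_j}$, and an extension $e_j(a)\in\Omega^n$ of each $a\in A_j$.

An input is *live* if it equals $(e_1(a_1),\dots,e_t(a_t))$ for some choice of points $a_j\in A_j$. A state is *valid* if:

1. Every $A_j$ is thick.
2. Every live input reaches $v$.
3. Each $i\in Q$ belongs to no $I_j$, and block $i$ has value $z_i$ on every live input.
4. Each $i\notin Q$ is missing from at most $s$ of the sets $I_j$.

Initially $v$ is the root, $Q=\emptyset$, $I_j=[n]$, and $A_j=\Omega^n$. This state is valid. We track the potential
$$\Phi=\prod_{j=1}^t\mu(A_j),$$
which starts at 1 and never exceeds 1.

Put $\varphi=2n(M+1)\alpha$. Since $n\le N$, the hypothesis on $D$ gives $2\varphi\le e^{-D/2}$. Call a pair $(j,i)$ with $i\in I_j$ *thin* if $\mu(A_j)<\varphi\,\mu(A_j^{-i})$.

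**Lemma A.6.** *From a valid state, each of the following operations can be performed so as to give a valid state.*

1. ***Advance.*** *If no pair is thin and $v$ is not terminal, move to a child of $v$. This multiplies $\Phi$ by at least $(2M+2)^{-t}$.*
2. ***Release.*** *If $(j,i)$ is thin and $i$ is missing from fewer than $s$ of the index sets, remove $i$ from $I_j$. This multiplies $\Phi$ by at least $e^{D/2}$.*
3. ***Decide.*** *Given any $i\notin Q$ and any bit $b$, add $i$ to $Q$ with $z_i=b$. If some pair $(j,i)$ is thin, this multiplies $\Phi$ by at least $e^{D/2}$.*

*Proof.* In each operation the new live inputs will be among the old ones, so earlier guarantees about live inputs persist.

For Part 1, every linear test on live inputs has the form required by Lemma A.4. That lemma gives sets $A'_j$ whose live inputs all reach the same child of $v$. Since no pair is thin, for every $i\in I_j$ we have
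$$\mu(A_j')\ge\frac{\mu(A_j)}{M+1}\ge2n\alpha\,\mu(A_j^{-i})\ge2n\alpha\,\mu\big((A_j')^{-i}\big).$$
Replace $A_j$ by the thick subset of $A'_j$ provided by Lemma A.5(2).

For Part 2, replace $A_j$ by $A_j^{-i}$, which is thick. Each new point inherits the extension of one of its preimages. The measure grows by a factor greater than $1/\varphi$.

For Part 3, let $J=\{j:i\in I_j\}$, so that $|J|\ge t-s$. Draw $(U_1,\dots,U_t)$ from the disguise for $b$. For $j\in J$, put
$$\lambda_j=1-\frac{\mu(A_j[i,U_j])}{\mu(A_j^{-i})}.$$
Every fiber has measure at least $e^{-D}$, so $\mathbb E\lambda_j\le1/(2t)$. Fix an outcome with $\sum_{j\in J}\lambda_j\le1/2$. Then $\prod_{j\in J}(1-\lambda_j)\ge1/2$.

For each $j\in J$, remove $i$ from $I_j$ and replace $A_j$ by $A_j[i,U_j]$. This set is nonempty, and hence thick. Each new point inherits the extension of a preimage whose coordinate $i$ lies in $U_j$. By Definition A.1(1), block $i$ now has value $b$ on every live input.

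Finally, $\mu(A_j^{-i})\ge\mu(A_j)$ for every $j\in J$, and the ratio exceeds $1/\varphi$ if $(j,i)$ is thin. If there is such a pair, then $\Phi$ grows by a factor of at least $1/(2\varphi)\ge e^{D/2}$. ∎

### A.3 Proof of Lemma A.2

Repeat the following until $v$ is terminal or $K^H$ blocks have been decided.

- If no pair is thin, Advance.
- Otherwise choose a thin pair $(j,i)$. Release it if $i$ is missing from fewer than $s$ index sets, and Decide $i$ if it is missing from exactly $s$.

Choose the bits for the first $K^H-1$ decisions using Lemma A.3, with the blocks as leaves. The bit for the next decision is arbitrary. The process terminates, since each step descends the tree or shrinks an index set.

*Claim:* The process decides $K^H$ blocks.

*Proof of Claim:* Otherwise it reaches a terminal node, with some label $b$, after fewer decisions. By Lemma A.3, the decided bits extend to an assignment $z\in\{0,1\}^n$ of block values that gives $c$ the value $1-b$. Decide all remaining blocks according to $z$. The resulting state is valid, so it has a live input. On this input $c$ has value $1-b$ and the tree outputs $b$, a contradiction. *End of proof of Claim.*

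Each decision in the process was preceded by $s$ releases of the same block, and there were at most $R$ advances. By Lemma A.6,
$$1\ge\Phi\ge\exp\!\big((s+1)K^HD/2\big)\,(2M+2)^{-tR}.$$
Taking logarithms proves the lemma. ∎

## B Analysis of Sub-Concepts

We construct a disguise for each setting of Theorem 6.1. Both constructions use variants of the random marking by which [10] models noisy examples.

If $M\le N^d$, then $4N(M+1)\le N^{d+4}$. The hypothesis on $D$ in Lemma A.2 therefore follows from
$$D\ge(2d+8)\,\ell\ln k. \tag{1}$$
Also, $\ln(2M+2)\le2\log_2(M+1)$, so it suffices to bound $R\ln(2M+2)$ from below.

### B.1 Large $k$

By the maximality of $L$, we can fix $\varepsilon>0$, depending only on $r_1$ and $r_2$, such that
$$p_1=r_2+4\varepsilon\quad\text{and}\quad p_0=1-r_1+4\varepsilon\quad\text{satisfy}\quad p_0^{L+1}+p_1^{L+1}\le1 .$$
In particular, $p_0,p_1<1$. Put $\zeta=e^{-2\varepsilon^2k}$. Assume that $k$ is large enough that $\varepsilon k\ge1$ and $\zeta\le\min\{\varepsilon,\,1/(4k^L)\}$. Then $k_b\le(p_b-3\varepsilon)k$ for both values of $b$.

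**Lemma B.1.** *Let $u\ge1$ and $h=L+u$, and put*
$$t=k^L,\qquad\delta=\varepsilon^h/2,\qquad s=\lfloor\delta t\rfloor,\qquad D=\delta^2k^u/2 .$$
*If $D\ge\ln(4t)$, then level $h$ has a $(t,s,D)$-disguise.*

*Proof.* Part $j$ consists of the $j$th leaf of each level $L$ descendant, so $B=k^u$. Put $\pi=p_1^{L+1}$.

Fix $b$. Independently *keep*, with probability $p_b$, each edge whose upper end has level at most $L+1$. Keep all higher edges. A leaf is *marked* if its whole path to the root is kept. Define a random input $y$ as follows.

- Marked leaves get the bit $b$.
- If $b=1$, unmarked leaves get 0.
- If $b=0$, unmarked leaves independently get 1 with probability $\pi/(1-p_0^{L+1})$, which is at most 1.

*Claim 1:* Each part $y_j$ has distribution $\mu$.

*Proof of Claim 1:* For either $b$, each leaf equals 1 with probability $\pi$. The leaves of one part have distinct level $L$ ancestors, so their paths share no random edge. Their bits are therefore independent.

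Call every leaf *sound*. Call a child *useful* if it is sound and the edge to its parent is kept. Call a non-leaf concept *sound* if it has at least $k_b+\varepsilon k$ useful children.

*Claim 2:* Each concept is sound with probability at least $1-\zeta$.

*Proof of Claim 2:* By induction, its children are useful independently, each with probability at least $p_b-\zeta\ge p_b-\varepsilon$. Having $(p_b-2\varepsilon)k$ useful children suffices. Apply Theorem C.1.

*Claim 3:* If the root is sound, it has value $b$ on every input $x$ within Hamming distance $(\varepsilon k)^h$ of $y$.

*Proof of Claim 3:* A sound non-leaf concept that lacks value $b$ on $x$ has more than $\varepsilon k$ useful children that lack value $b$. If the root lacks value $b$, then descending $h$ levels gives more than $(\varepsilon k)^h$ marked leaves at which $x$ differs from $b$, and hence from $y$.

If the root is sound, let $U_j$ be the Hamming ball of radius $\delta B$ around $y_j$. Otherwise let every $U_j$ be empty.

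For Property 1, suppose that $x_j\in U_j$ for all but at most $s$ indices. Since $s<t$, the root is sound. The distance from $x$ to $y$ is at most
$$t\delta B+sB\le2\delta k^h=(\varepsilon k)^h,$$
so Claim 3 applies.

For Property 2, let $\mu(A)\ge e^{-D}$, and let $f$ be the Hamming distance from $y_j$ to $A$. By Claim 1 and Theorem C.1,
$$e^{-D}\le\Pr[f=0]\le e^{-2(\mathbb Ef)^2/B}.$$
Thus $\mathbb Ef\le\delta B/2$. A second application of Theorem C.1 gives $\Pr[f>\delta B]\le e^{-D}$. By Claim 2,
$$\Pr[A\cap U_j=\emptyset]\le\zeta+e^{-D}\le1/(2t).\qquad∎$$

*Proof of Theorem 6.1 in Setting 1.* Take $u=\lceil3\ln\ell/\ln k\rceil$. Since $\ell\ge2$, we have $u\ge1$. If $k\ge(L+1)^3$, then $u\le\ell-L$, because $\ell\le(L+1)^{\ell-L}$. So $h\le\ell$.

For $k$ sufficiently large, independently of $\ell$, we have $\varepsilon^2k\ge k^{2/3}$ and
$$D=\frac{\varepsilon^{2L}}8(\varepsilon^2k)^u\ \ge\ \frac{\varepsilon^{2L}}8\,k^{u/3}k^{u/3}\ \ge\ \frac{\varepsilon^{2L}}8\,k^{1/3}\ell\ \ge\ (2d+8)\,\ell\ln k .$$
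This gives (1), and also $D\ge\ln(4t)$. Since $s+1\ge\delta t$ and $k\ge K$, Lemmas A.2 and B.1 yield
$$R\ln(2M+2)\ \ge\ \frac{\delta^3}4\,k^uK^{\ell-L-u}\ \ge\ \frac{\varepsilon^{3L+3u}}{32}\,G\ \ge\ \frac{\varepsilon^{3L+3}}{32}\,\ell^{-9\ln(1/\varepsilon)/\ln k}\,G.\qquad∎$$

### B.2 Fixed $k$

For small $k$ there may be too little slack to use Hamming balls. We use subcubes instead.

Put $q_b=k_b/k$ and $\rho=\max(q_0,q_1)$. In Setting 2 we have $\rho<1$, so we can fix an integer $L'$ with $q_0^{L'}+q_1^{L'}\le1$.

**Lemma B.2.** *Let $u\ge1$, $t=k^{L'}$, and $D=\rho^{-u}/(2t)$. Then level $L'+u$ has a $(t,0,D)$-disguise.*

*Proof.* Part $j$ consists of the $j$th leaf of each level $L'$ descendant. Thus the $B=k^u$ coordinates of $\Omega$ correspond to these descendants. Put $\pi=q_1^{L'}$.

Fix $b$. Below each level $L'$ descendant, independently choose a uniformly random $k_b$-ary subtree and give its leaves the bit $b$. If $b=1$, the other leaves get 0. If $b=0$, they independently get 1 with probability $\pi/(1-q_0^{L'})$. In the resulting input $y$, every level $L'$ concept has value $b$, and every part $y_j$ has distribution $\mu$.

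Independently, choose a uniformly random $k_b$-ary subtree from the root down to level $L'$. Let $W$ be its set of level $L'$ concepts. Let $U_j$ consist of the strings that agree with $y_j$ on $W$. If $x_j\in U_j$ for all $j$, then every concept in $W$ has value $b$, and so does the root. This proves Property 1.

For Property 2, let $\mu(A)\ge e^{-D}$, and let $A_W$ be the projection of $A$ onto $W$. Given $W$, the set $U_j$ meets $A$ with probability $\mu(A_W)$. We bound this probability by the usual proof of Shearer's inequality [4], applied to relative entropy.

Let $P$ be $\mu$ conditioned on $A$. Let $\Delta_i$ be the expected relative entropy, with respect to Bernoulli$(\pi)$, of coordinate $i$ under $P$ given all earlier coordinates. By the chain rule,
$$\sum_i\Delta_i=\mathrm{KL}(P\,\|\,\mu)=\ln\frac1{\mu(A)}\le D.$$
By convexity, conditioning on only some of the earlier coordinates cannot increase these terms. Since the marginal $P_W$ is supported on $A_W$, it follows that
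$$1-\mu(A_W)\le\ln\frac1{\mu(A_W)}\le\mathrm{KL}(P_W\,\|\,\mu_W)\le\sum_{i\in W}\Delta_i .$$
Each coordinate lies in $W$ with probability $q_b^u\le\rho^u$. Averaging over $W$ gives $\Pr[A\cap U_j=\emptyset]\le\rho^uD=1/(2t)$. ∎

*Proof of Theorem 6.1 in Setting 2.* Take the least $u\ge1$ for which the number $D$ in Lemma B.2 satisfies (1). Then $u=O(1+\log\ell)$, so $L'+u\le\ell$ for all large $\ell$. Lemma A.2 gives
$$R\ln(2M+2)\ge\frac D{2t}\,K^{\ell-L'-u}\ge K^\ell/\ell^{O(1)}.$$
For the finitely many remaining values of $\ell$, use $R\ge1$ and decrease $c_1$. ∎

## C Auxiliary Content

**Theorem C.1 (Bounded differences [12]).** *Let $f$ be a real function of $m$ independent random variables, and suppose that changing any one variable changes $f$ by at most 1. For every $\lambda\ge0$, each of $\Pr[f\ge\mathbb Ef+\lambda]$ and $\Pr[f\le\mathbb Ef-\lambda]$ is at most $e^{-2\lambda^2/m}$.*

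The case of a sum of independent bits is Hoeffding's inequality [8].
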